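\documentclass[12pt,notitlepage,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\remarks}{\bigskip\noindent\textbf{Remarks. }}

\begin{document}

\title{Optimal Calibeating: Any Forecaster, Any Number of Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster sorts the periods into bins, one for each forecast that it uses.
Foster and Hart showed that with $k$ bins one can attain online a Brier score
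within $O(k\log t/t)$ of the forecaster's refinement score. This order is
optimal in the worst case, but it does not say what can be achieved against a
given forecaster, and it says nothing when the bins are small. For
probabilistic forecasts of $m$ outcomes, we construct one deterministic
procedure that, against every forecaster and with no restriction on the number
of bins, comes within $t^{-1/m}$ (up to logarithmic factors) of the best score
that could be guaranteed with advance knowledge of the list of all bin sizes
and bin averages. The exponent $1/m$ is optimal. The same procedure replaces
the constant in the logarithmic bound by the variance of each bin, and this is
optimal too. The results extend to calibrated procedures and to several
forecasters.
\end{abstract}

\tableofcontents

\section{Introduction}

Every morning a forecaster announces a probability of rain. Group the days by
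the value announced, and call each group a \emph{bin}. The forecaster's mean
squared error, or \emph{Brier score} $\cB$, has two parts. The
\emph{refinement score} $\cR$ is the average variance of the weather inside
the bins, and the \emph{calibration score} $\cK=\cB-\cR$ is the loss due to
announcing values that differ from the bin averages. Foster and Hart (2023)
showed that someone who merely hears the announcements can shed the second
part. It suffices to forecast the past average of the current bin: after $t$
days with $k$ bins, the resulting Brier score is at most
\begin{equation}
\cR+k\,\frac{\ln t+1}{t}.  \label{eq:FH}
\end{equation}
They call this \emph{calibeating}. They also show that shrinking the average
toward $1/2$ divides the error term by $4$, and that for fixed $k$ nothing
better is possible asymptotically in the worst case.

The bound (\ref{eq:FH}) is useful only when the bins are large. Yet a
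forecaster who draws fine distinctions has many bins, and most of them may be
small. Here is an example. Each announced value is used exactly twice. A
fraction $q$ of the bins contain one rainy day and one dry day, and the other
bins are divided equally between two rainy days and two dry days. Figure
\ref{fig} compares the two procedures of Foster and Hart (each starting a bin
at $1/2$) with the best score that can be guaranteed by someone who knows all
this in advance. That score is obtained by forecasting $1/2$ on the first day
of a bin, and a change of weather with probability $q$ on the second.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c|c}
 & general $q$ & $q=0$ & $q=1/2$ & $q=1$ \\ \hline\hline
Refinement score & $q/4$ & $0$ & $1/8$ & $1/4$ \\ \hline
Bin average & $1/8+q/2$ & $1/8$ & $3/8$ & $5/8$ \\ \hline
Shrunk bin average & $5/32+q/4$ & $5/32$ & $9/32$ & $13/32$ \\ \hline
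Best possible & $1/8+q(1-q)/2$ & $1/8$ & $1/4$ & $1/8$
\end{tabular}
\caption{Long-run scores when every bin contains two days\label{fig}}
\end{figure}

Both procedures may thus lose a constant amount per day, forever. Moreover,
the refinement score is no longer the right target: it is out of reach when
$q<(1+\sqrt5)/4$, and it can be strictly beaten when $q>(1+\sqrt5)/4$. This
leads to

\begin{quote}
\underline{\emph{Question}}\emph{: What is the best score that can be
guaranteed against a given forecaster, and does one procedure attain it
against all forecasters?}
\end{quote}

To make this precise, define the \emph{profile} of a history to be the
unordered list of the sizes and averages of its bins. Both $\cR$ and $k$, and
hence the bound (\ref{eq:FH}), are functions of the profile. Let the
\emph{value} $\cV$ be the lowest Brier score that can be guaranteed by a
procedure that is told the final profile before the first day. Every valid
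bound that is a function of the profile, for any procedure whatsoever, is at
least $\cV$. Our answer is

\begin{quote}
\underline{\emph{Result}}\emph{: One deterministic procedure attains the value
in the long run, uniformly over all forecasters, however many bins they use.}
\end{quote}

We first show that the value is, up to a small error, the solution of a
concave flow problem (Theorem \ref{th:VW} in Section \ref{s:value}). We then
attain it by a simple procedure, which applies calibeating a second time, with
the current contents of the bins serving as the new bins (Theorem
\ref{th:twice} in Section \ref{s:twice}). With $m$ possible outcomes, its
error bound has order $t^{-1/(m+1)}$, up to a logarithm. Our main construction
lowers this to $t^{-1/m}$, again up to logarithms (Theorem \ref{th:rate} in
Section \ref{s:rate}), and we prove that no procedure has a better exponent
(Proposition \ref{p:lower-rate}). For rain, the price of not knowing the
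profile is thus about $1/\sqrt t$.

When there are few bins we improve the bound (\ref{eq:FH}) itself (Theorem
\ref{th:extreme} in Section \ref{s:few}). A bin of size $n$ and variance $v$
need add only $v\ln n+O(1)$ to the total error, rather than
$(1/4)\ln n+O(1)$. The better the forecaster sorts the days, the cheaper it is
to calibeat. The coefficient $v$ cannot be lowered near any bin average
(Proposition \ref{p:lower-var}). All these guarantees are met by a single
procedure (Theorem \ref{th:main}), which can also be made calibrated and can
handle several forecasters at once (Section \ref{s:ext}).

Calibeating has been developed in several directions. Lee, Noarov, Pai, and
Roth (2022) treat many forecasters. Chen, Huang, Jordan, and Luo (2026) reduce
calibeating to regret minimization and obtain the optimal worst-case order for
mixable losses, with one forecaster or many. Fichtl, Guzm\'an, and Mehta
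(2026) and Foster and Hart (2026) study classes of proper losses. Hu, Tian,
and Yang (2026) improve the rates for calibeating together with calibration.
In these papers the error is bounded in terms of the number of bins, which
must be small relative to $t$. We keep the Brier score, drop this requirement,
and ask for optimality profile by profile.

Comparison with someone who knows the data up to a permutation comes from
compound decision theory (Robbins 1951; Hannan and Robbins 1955; Greenshtein
and Ritov 2009), and from competitive distribution estimation (Orlitsky and
Suresh 2015; Valiant and Valiant 2016). Pooling the units that have equal
counts is the idea of Good (1953) and Robbins (1956). Those results concern
random samples. Here an adversary chooses the outcomes, the order in which the
bins are visited, and the moment at which each bin is abandoned. The main new
step is a bound on the forecasting bias that holds simultaneously for all
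bounded superharmonic functions of P\'olya's urn (Proposition
\ref{p:bias}).

\section{The Setup\label{s:setup}}

There is a finite set $A$ of $m\geq2$ \emph{actions}, identified with the unit
vectors of $\mathbb{R}^m$, and forecasts lie in the simplex $C=\Delta(A)$.
(Rain corresponds to $m=2$, with all scores twice those of the Introduction.)
Let $B$ be an \emph{arbitrary} set of labels. In period $t$ the forecaster
announces $b_t\in B$, we forecast $c_t\in C$, and then $a_t\in A$ is revealed.
A $\bb$\emph{-based procedure} chooses $c_t$, possibly at random, from the
past and $b_t$. We write $\ba_t=(a_1,\dots,a_t)$, and similarly $\bb_t$.
Unless stated otherwise, the constants in $O(\cdot)$ depend only on $m$.

\subsection{Scores and Profiles}

Let $n_t(b)$, $\bar a_t(b)$, and $v_t(b)$ be the number, average, and variance
of the actions in the periods $s\leq t$ with $b_s=b$. Sums over $b$ run over
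the labels used so far, whose number is $N_t$. The Brier and refinement scores
are
\[
\cB_t^{\bc}:=\frac1t\sum_{s=1}^t\|a_s-c_s\|^2
\quad\text{and}\quad
\cR_t^{\bb}:=\frac1t\sum_b n_t(b)v_t(b),
\]
and the calibration score of our forecasts is
$\cK_t^{\bc}=\cB_t^{\bc}-\cR_t^{\bc}$. By \emph{loss} we mean a sum of terms
$\|a_s-c_s\|^2$.

The \emph{content} of a bin is the sum $x\in\mathbb{Z}_+^m$ of its actions,
and its size is $|x|:=\sum_a x_a$. We denote by $x_s$ the content of the bin
$b_s$ just before period $s$; this period changes it to $x_s+a_s$. The
\emph{profile} $\nu_t$ gives, for each $x\neq0$, the number $\nu_t(x)$ of bins
with content $x$ after period $t$. Put $\langle\nu,f\rangle:=\sum_x\nu(x)f(x)$.

Let $Q(c):=1-\|c\|^2$. For $c\in C$ and $y\in\mathbb{R}^m$,
\begin{equation}
\sum_a c_a\|a-y\|^2=Q(c)+\|c-y\|^2.  \label{eq:proper}
\end{equation}
Put $R(x):=|x|\,Q(x/|x|)$ and $R(0):=0$, so that
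$t\cR_t^{\bb}=\langle\nu_t,R\rangle$. The variance update formula (Welford
1962; Foster and Hart 2023, Proposition 2) reads
\begin{equation}
R(x+a)-R(x)=\frac{|x|}{|x|+1}\left\|a-\frac{x}{|x|}\right\|^2
\qquad(x\neq0).  \label{eq:welford}
\end{equation}
Squared distances in $C$ are at most $2$. Therefore, forecasting the past
average of a bin while its content grows from $x$ to $x'$ (with an arbitrary
forecast at $0$) costs at most
\begin{equation}
R(x')-R(x)+2(\ln|x'|+1).  \label{eq:average}
\end{equation}
Summing over the bins gives the calibeating theorem of Foster and Hart (2023,
Theorem 3).

\subsection{Optimal Calibeating}

The \emph{value} of a profile $\nu$ of $t$ periods is
\[
V(\nu):=\inf_{\zeta}\ \sup_{\ba_t,\bb_t\,:\ \nu_t=\nu}\
\E\left[\sum_{s=1}^t\|a_s-c_s\|^2\right],
\]
where the infimum is over all $\bb$-based procedures $\zeta$, stochastic ones
included. Thus $\zeta$ may be tailored to $\nu$. Put
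$\cV_t^{\bb}:=V(\nu_t)/t$. Our main result is the following.

\begin{theorem}
\label{th:main}Let $B$ be an arbitrary set. There is a deterministic
$\bb$-based procedure such that, for all $t\geq2$ and all sequences $\ba_t$
and $\bb_t$,
\begin{align}
\cB_t^{\bc}&\leq\cV_t^{\bb}+O\left(\min\left\{\frac{\ln^5t}{t^{1/m}},\
\frac{N_t\ln t}{t}\right\}\right)\quad\text{and}  \label{eq:main1}\\
\cB_t^{\bc}&\leq\cR_t^{\bb}+\frac1t\sum_b\bigl(v_t(b)\ln n_t(b)+O(1)\bigr).
\label{eq:main2}
\end{align}
\end{theorem}

The proof is completed in Section \ref{s:few}. Appendix \ref{a:rate} shows
that (\ref{eq:main1}) is optimal, up to logarithmic factors, under every bound
on the number of bins. Appendix \ref{a:var} shows that the coefficients
$v_t(b)$ in (\ref{eq:main2}) are optimal.

\subsection{Two Standard Tools}

The first tool is \emph{aggregation} (Kivinen and Warmuth 1999; Cesa-Bianchi
and Lugosi 2006, Section 3.3). Given finitely many forecasting sequences and
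positive weights $\pi_i$ that sum to $1$, average their current forecasts with
weights proportional to $\pi_i\exp(-\mathrm{loss}_i/4)$. Then, at all times
and for every $i$,
\begin{equation}
\text{loss of the aggregate}\leq\mathrm{loss}_i+4\ln(1/\pi_i).
\label{eq:agg}
\end{equation}
Indeed, $c\mapsto\exp(-\|a-c\|^2/4)$ is concave on $C$, and so by induction
$\exp(-\mathrm{loss}/4)\geq\sum_i\pi_i\exp(-\mathrm{loss}_i/4)$.

The second tool is \emph{P\'olya's urn}, the Markov chain that moves from $x$
to $x+a$ with probability
\[
p_a(x):=\frac{x_a+1}{|x|+m}.
\]
We write $X_j$ for its state when it has size $j$. The process $p(X_j)$ is a
martingale. If the urn starts at $0$, then $X_j$ is uniform on the contents of
size $j$, whose number is $\binom{j+m-1}{m-1}\leq(j+1)^{m-1}$. For a function
$f$ of the content, put
\[
P_cf(x):=\sum_a c_af(x+a)\quad\text{and}\quad Pf(x):=P_{p(x)}f(x).
\]

\section{The Value of a Profile\label{s:value}}

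A \emph{bin rule} $\sigma$ assigns a forecast to every finite string of
actions. Its \emph{potential} $\Phi_\sigma(x)$ is its maximal loss over all
strings with content $x$; in particular, $\Phi_\sigma(0)=0$. For every
finitely supported $\nu\geq0$ on the nonzero contents, not necessarily
integral, define
\[
W(\nu):=\min_\sigma\langle\nu,\Phi_\sigma\rangle,
\]
and put $\cW_t^{\bb}:=W(\nu_t)/t$. Running an optimal rule separately in each
bin shows that $V\leq W$. A procedure that knows the profile can do better, by
keeping track of the contents that have already been used up, but it gains
little.

\begin{theorem}
\label{th:VW}For all $t\geq2$ and all sequences $\ba_t$ and $\bb_t$,
\[
0\leq\cW_t^{\bb}-\cV_t^{\bb}\leq O\bigl(t^{-1/m}\ln^2t\bigr).
\]
\end{theorem}

The proof is in Appendix \ref{a:VW}. It thus suffices to compete with
potentials, and we collect their properties.

\begin{lemma}
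\label{l:pot}\textbf{(i)} If $\Phi$ is a potential, then for every $x$ there
is $f(x)\in C$ such that $\|a-f(x)\|^2\leq\Phi(x+a)-\Phi(x)$ for all $a$.
Consequently, $P_c\Phi(x)-\Phi(x)\geq Q(c)$ for all $c\in C$.

\textbf{(ii)} If the actions of a content $x\neq0$ arrive in uniformly random
order, then any forecasts, even ones that depend on $x$, have expected loss at
least $R(x)-\ln|x|-1$.

\textbf{(iii)} If $t\geq2$ and $\sum_x\nu(x)\leq t$, then there is a potential
$\Phi$ with $\langle\nu,\Phi\rangle\leq W(\nu)+8$ and
$|\Phi(x)-R(x)|\leq O(\ln t)$ for all $|x|\leq2t$.
\end{lemma}

\begin{proof}
(i) Let $f(x)$ be the forecast of the rule after a worst string with content
$x$. The second statement follows by (\ref{eq:proper}).

(ii) Two distinct positions of the string carry different actions with
probability at least $Q(x/|x|)$. Let $Y_i$ be the content of the last $i$
positions. Then $Q(Y_i/i)$ is the probability that two draws with replacement
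from these positions give different actions, and so
$\E[Q(Y_i/i)]\geq(1-1/i)Q(x/|x|)$. When $i$ actions remain, the next one has
distribution $Y_i/i$. Apply (\ref{eq:proper}) and sum over $i$.

(iii) Aggregate an optimal rule, with weight $1-1/t$, and the past-average
rule, with weight $1/t$. The first inequality follows from (\ref{eq:agg}) and
$-4\ln(1-1/t)\leq8/t$. The upper bound on $\Phi-R$ follows from
(\ref{eq:average}) and (\ref{eq:agg}), and the lower bound from (ii).
\end{proof}

\bigskip

There is also a dual formula for $W$. A \emph{flow for} $\nu$ is a finitely
supported array $F(x,a)\geq0$ whose inflow $F^-(x):=\sum_aF(x-a,a)$ and
outflow $F^+(x):=\sum_aF(x,a)$ satisfy $F^-(x)-F^+(x)=\nu(x)$ for all
$x\neq0$. One may think of $F(x,a)$ as the number of bins that move from $x$
to $x+a$. Put
\[
G(F):=\sum_x\min_{c\in C}\sum_aF(x,a)\|a-c\|^2
=\sum_{x:F^+(x)>0}F^+(x)\,Q\left(\frac{F(x,\cdot)}{F^+(x)}\right).
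\]
The first expression shows that $G$ is concave, homogeneous, and
superadditive.

\begin{proposition}
\label{p:dual}$W(\nu)$ is the maximum of $G(F)$ over all flows $F$ for $\nu$.
\end{proposition}

\begin{proof}
For every flow and every potential, Lemma \ref{l:pot}(i) gives
\[
G(F)\leq\sum_{x,a}F(x,a)\bigl(\Phi(x+a)-\Phi(x)\bigr)=\langle\nu,\Phi\rangle.
\]
Conversely, only finitely many strings matter, and the loss is convex and
continuous in the rule. By the minimax theorem there is, for each $x$, a
distribution on the strings with content $x$, such that every rule has
$\nu$-weighted expected loss at least $W(\nu)$. These distributions induce a
flow $F$ for $\nu$, and the rule that forecasts $F(x,\cdot)/F^+(x)$ at content
$x$ has weighted expected loss $G(F)$.
\end{proof}

\bigskip

In the example of the Introduction, let the mixed bins appear in their two
orders equally often. For this flow, $G$ equals the loss of the rule described
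there. Together with Theorem \ref{th:VW}, this justifies the last row of
Figure \ref{fig}.

\section{A Simple Way: Calibeat Twice\label{s:twice}}

Let $\tau_t$ be the largest power of $2$ with $\tau_t^{m+1}\leq t$. Call
period $t$ \emph{young} if $|x_t|<\tau_t$.

\begin{theorem}
\label{th:twice}In a young period $t$, forecast the average action of the
earlier young periods $s$ with $x_s=x_t$ (or any point of $C$ if there are
none). In any other period, forecast $\bar a_{t-1}(b_t)$. Then, for all
$t\geq2$ and all sequences $\ba_t$ and $\bb_t$,
\[
\cB_t^{\bc}\leq\cW_t^{\bb}+O\bigl(t^{-1/(m+1)}\ln t\bigr).
\]
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma \ref{l:pot}(iii) for $\nu_t$, and $f$ from Lemma
\ref{l:pot}(i). The increments $\Phi(x_s+a_s)-\Phi(x_s)$ sum to
$\langle\nu_t,\Phi\rangle\leq W(\nu_t)+8$, so we compare our loss with them.

The young periods have at most $\tau_t^m$ distinct contents. Regard the young
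periods with a given content $x$ as a single bin. By (\ref{eq:average}), our
loss on them exceeds that of the constant forecast $f(x)$, and hence the sum
of their increments, by at most $2(\ln t+1)$.

Group the other periods by the pair $(b_s,\tau_s)$. Each group consists of
consecutive steps of one bin. By (\ref{eq:average}) and $|\Phi-R|\leq O(\ln
t)$, our loss on a group exceeds the sum of its increments by $O(\ln t)$. The
groups with $\tau_s=n$ come from bins that reach size $n$ before time
$(2n)^{m+1}$, and so there are $O(n^m)$ of them. Summing over the powers of
$2$ gives $O(\tau_t^m)$ groups. The total excess is thus $O(\tau_t^m\ln t)$.
\end{proof}

\remarks\emph{(a)} The procedure computes only averages, and it needs to know
neither $B$ nor the horizon.

\emph{(b)} It learns a separate forecast for each of the roughly $n^m$
contents of size at most $n$. The next section shows that potentials behave
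like a family with only about $n^{m-1}$ parameters.

\section{The Optimal Rate\label{s:rate}}

\begin{theorem}
\label{th:rate}Let $B$ be an arbitrary set. There is a deterministic
$\bb$-based procedure such that, for all $t\geq2$ and all sequences $\ba_t$
and $\bb_t$,
\[
\cB_t^{\bc}\leq\cW_t^{\bb}+O\bigl(t^{-1/m}\ln^5t\bigr).
\]
\end{theorem}

The idea is as follows. The potential that we need to match differs from an
explicit function by a bounded superharmonic function of the urn. Such a
function is a nonnegative combination of hitting probabilities, and on the
contents of size about $n$ its coefficients sum to about $n^{m-1}$. We
therefore make our forecasts unbiased with respect to each hitting
probability. The difficulty is that an adversary can steer the bins so that
the hitting probabilities fluctuate much more than they do under the urn. We
show that this forces our forecasts to depart from those of the urn, and that
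such departures lower our loss by enough to pay for the fluctuations.

\subsection{The Procedure}

A \emph{test} specifies, in each period $s$ and on the basis of what is then
known, a function $f_s(a,c)$ that is continuous in $c$ and takes its values in
an interval of length $1$. Its \emph{bias} and \emph{variance} are
\[
Z(f):=\sum_s\bigl(f_s(a_s,c_s)-\E_{a\sim c_s}[f_s(a,c_s)]\bigr)
\quad\text{and}\quad
\Sigma(f):=\sum_s\Var_{a\sim c_s}[f_s(a,c_s)].
\]
The next lemma is an instance of defensive forecasting (Vovk, Takemura, and
Shafer 2005; Chernov, Kalnishkan, Zhdanov, and Vovk 2010).

\begin{lemma}
\label{l:def}Given $M$ tests, there are deterministic forecasts such that, at
all times, for each test $f$ and all $\lambda\in(0,1]$,
\begin{equation}
Z(f)\leq\lambda\Sigma(f)+\frac2\lambda\ln\frac{4M}{\lambda}.  \label{eq:def}
\end{equation}
\end{lemma}

\begin{proof}
Consider the sum
\[
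\sum_f\sum_{j\geq0}\frac{2^{-j-1}}{M}\exp\bigl(2^{-j}Z(f)-4^{-j}\Sigma(f)\bigr),
\]
which is initially $1$. Let $H_a(c)$ be its next value if the forecast is $c$
and the action is $a$. The series converges uniformly in $c$, so $H$ is
continuous. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, the quantity $c\cdot H(c)$
is at most the current value. By Brouwer's theorem there is $c$ with
$c=\mathrm{proj}_C(c+H(c))$, which implies $H_a(c)\leq c\cdot H(c)$ for all
$a$. Forecast this $c$. Then the sum, and thus each of its terms, never
exceeds $1$. Use the term with $\lambda/2<2^{-j}\leq\lambda$.
\end{proof}

\bigskip

For $n=1,2,4,\dots$, say that period $s$ belongs to \emph{stage} $n$ if
$n-1\leq|x_s|\leq2n-2$, and put
\[
\mathcal{X}_n:=\{x:n-1\leq|x|\leq2n-1\}.
\]
For $w\in\mathcal{X}_n$, let $g_w(x)$ be the probability that the urn started
at $x$ passes through $w$. Let $h_w:=\phi(g_w)$, where $\phi(y):=y\ln(e/y)$
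and $\phi(0):=0$; the function $\phi$ increases from $0$ to $1$ on $[0,1]$.
Finally, put
\[
\ell_s(a,c):=\|a-c\|^2-\kappa(x_s)\|a-p(x_s)\|^2,
\quad\text{where}\quad\kappa(x):=\frac{|x|+m}{|x|+m+1}.
\]

\emph{The procedure applies Lemma \ref{l:def} separately to the periods of
each stage $n$, with the tests $\ell_s/4$, $g_w(x_s+a)$, and $h_w(x_s+a)$ for
all $w\in\mathcal{X}_n$.}

For the analysis, fix $t$, which we may assume to exceed a constant depending
on $m$, and put $L:=\ln t$. Fix a stage $n\leq t$. Sums over $s$ now run over
the periods $s\leq t$ of this stage. At most $k:=t/n$ bins have periods in the
stage, and each has at most $n$ of them. Sums over $b$ run over these bins,
and $y_b$ is the content with which bin $b$ enters the stage. For any function
$u$ on $\mathcal{X}_n$ we write $Z(u)$ and $\Sigma(u)$ for the bias and
variance of $u(x_s+a)$. Put
\[
\omega(x):=\min_ap_a(x),\qquad\Gamma:=\sum_s\|c_s-p(x_s)\|^2,\qquad
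\chi_s:=\sum_a\frac{(c_{s,a}-p_a(x_s))^2}{p_a(x_s)}.
\]
Then $\omega\geq1/(2n+m)$ on $\mathcal{X}_n$, and
$\sum_s\omega(x_s)\chi_s\leq\Gamma$. We use (\ref{eq:def}) only with
$\lambda\geq t^{-3}$, where its last term is $O(L)/\lambda$.

\subsection{The Bias of Superharmonic Functions}

We first bound the variances. Let $\psi(y):=4y(1+\ln^2y)$ and $\psi(0):=0$.
Since $\psi'(y)=4(1+\ln y)^2$, this function increases from $0$ to $4$ on
$[0,1]$. Also, $\phi\leq\psi$.

\begin{lemma}
\label{l:var}For every $w\in\mathcal{X}_n$,
\[
\Sigma(g_w)\leq O\left(L+\sum_b\psi(g_w(y_b))
+\sum_s\chi_s\sum_a\psi(g_w(x_s+a))\right).
\]
\end{lemma}

\begin{proof}
Fix a period $s$, and abbreviate $c=c_s$ and $p=p(x_s)$. Put
\[
z_a:=g_w(x_s+a),\quad\bar z:=\sum_ap_az_a,\quad
\xi_a:=\sqrt{z_a}-\sqrt{\bar z},\quad d_s:=\sum_ap_a\xi_a^2,\quad
\psi_s:=\psi(\max_az_a).
\]
As functions of $\sqrt z$, the quantities $z$ and $\phi(z)$ have squared
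derivatives $4z$ and $4z\ln^2z$, both at most $\psi(z)$. Hence
\begin{equation}
(z_a-\bar z)^2\leq\psi_s\xi_a^2\quad\text{and}\quad
(\phi(z_a)-\phi(\bar z))^2\leq\psi_s\xi_a^2.  \label{eq:lip}
\end{equation}
Now $c_a\leq2p_a+(c_a-p_a)^2/p_a$ and $\xi_a^2\leq1$, so
$\sum_ac_a\xi_a^2\leq2d_s+\chi_s$. As $\psi_s\leq4$, we get
\begin{equation}
\max\{\Sigma(g_w),\Sigma(h_w)\}\leq\sum_s(8d_s+\psi_s\chi_s).
\label{eq:sigma}
\end{equation}

It remains to bound $\sum_sd_s$. We have $g_w(x_s)\geq\bar z$, and
$z\ln(z/\bar z)-z+\bar z\geq(\sqrt z-\sqrt{\bar z})^2$ (apply $\ln y\geq1-1/y$
to $y=\sqrt{z/\bar z}$). Therefore $h_w(x_s)-Ph_w(x_s)\geq d_s$; this is
trivial when $\bar z=0$. By the Cauchy--Schwarz inequality and (\ref{eq:lip}),
\begin{align*}
P_ch_w(x_s)-h_w(x_s)&\leq\sum_a(c_a-p_a)(\phi(z_a)-\phi(\bar z))-d_s\\
&\leq\sqrt{\chi_s\psi_sd_s}-d_s\leq\tfrac12\psi_s\chi_s-\tfrac12d_s.
\end{align*}
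The realized increments of $h_w$ telescope within each bin, and $h_w\geq0$.
Thus
\[
-\sum_bh_w(y_b)\leq Z(h_w)+\frac12\sum_s(\psi_s\chi_s-d_s).
\]
Bound $Z(h_w)$ by (\ref{eq:def}) with $\lambda=1/32$ and by (\ref{eq:sigma}).
This gives
\[
\frac14\sum_sd_s\leq\sum_bh_w(y_b)+\sum_s\psi_s\chi_s+O(L).
\]
Substituting in (\ref{eq:sigma}) proves the lemma.
\end{proof}

\begin{proposition}
\label{p:bias}Let $u:\mathcal{X}_n\to[0,\Lambda]$ satisfy $Pu(x)\leq u(x)$
whenever $|x|<2n-1$. Then, for all $\lambda\in[1/t,1]$,
\[
Z(u)\leq O(\Lambda L^3)\,\lambda\,(k+\Gamma)
+O(\Lambda L^2)\,\frac{n^{m-1}}{\lambda}.
\]
\end{proposition}

\begin{proof}
Put $\mu(w):=u(w)-Pu(w)$ if $|w|<2n-1$, and $\mu(w):=u(w)$ if $|w|=2n-1$. Then
$\mu\geq0$, and backward induction on the size gives
\[
u=\sum_{w\in\mathcal{X}_n}\mu(w)g_w\quad\text{on }\mathcal{X}_n.
\]
In words, $u(x)$ is the expected total of $\mu$ that the urn collects from $x$
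on. Since $u\leq\Lambda$, summation by parts shows that, for every nonnegative
nondecreasing process $Y_j$ adapted to the urn,
\begin{equation}
\E\Bigl[\sum_j\mu(X_j)Y_j\Bigr]\leq\Lambda\,\E[Y_{2n-1}],  \label{eq:parts}
\end{equation}
where the sum is over the states of the urn in $\mathcal{X}_n$. We use this
twice.

First, start the urn at $x\in\mathcal{X}_n$, and choose $a$ with
$p_a(x)=\omega(x)$. Let $Y_j$ be the running maximum of the martingale
$p_a(X_j)$, so that $Y_j\geq\omega(X_j)$. The maximal inequality gives
$\mathbb{P}[Y_{2n-1}\geq y]\leq\omega(x)/y$, and so
$\E[Y_{2n-1}]\leq\omega(x)\ln(e/\omega(x))$. Hence
\begin{equation}
\sum_w\mu(w)\omega(w)g_w(x)\leq O(\Lambda L)\,\omega(x).  \label{eq:urn1}
\end{equation}

Second, start the urn at $0$. It visits each $w\in\mathcal{X}_n$ with
probability at least $(2n)^{-(m-1)}$. Within $\mathcal{X}_n$ we have
$1/\omega(X_j)\leq Y_j:=2/\omega(X_{n-1})$. Since $X_{n-1}$ is uniform, each
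of its coordinates takes any given value with probability at most
$(m-1)/(n+m-2)$. Thus $\E[1/\omega(X_{n-1})]\leq\sum_a\E[1/p_a(X_{n-1})]=O(L)$,
and
\begin{equation}
\sum_w\frac{\mu(w)}{\omega(w)}\leq O(\Lambda L)\,n^{m-1}.  \label{eq:urn2}
\end{equation}

Since $\psi$ is increasing, $\psi(y)\leq O(L^2)(y+t^{-m})$ on $[0,1]$. By
(\ref{eq:urn2}), $t^{-m}\sum_w\mu(w)\leq O(\Lambda L)/n$, and
$1/n=O(\omega(x))$. Together with (\ref{eq:urn1}), this yields
\[
\sum_w\mu(w)\omega(w)\psi(g_w(x))\leq O(\Lambda L^3)\,\omega(x)
\quad\text{for all }x\in\mathcal{X}_n.
\]
Combine this with Lemma \ref{l:var}, using $\omega(x_s+a)\leq2\omega(x_s)$ and
$\sum_s\omega(x_s)\chi_s\leq\Gamma$, to get
\begin{equation}
\sum_w\mu(w)\omega(w)\Sigma(g_w)\leq O(\Lambda L^3)(k+\Gamma)
+O(\Lambda L^2)\,n^{m-1}.  \label{eq:total-var}
\end{equation}
Finally, apply (\ref{eq:def}) to $g_w$ with the parameter $\lambda\omega(w)$.
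Since $Z$ is linear,
\[
Z(u)\leq\lambda\sum_w\mu(w)\omega(w)\Sigma(g_w)
+\frac{O(L)}{\lambda}\sum_w\frac{\mu(w)}{\omega(w)},
\]
and (\ref{eq:urn2}) and (\ref{eq:total-var}) complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

Take $\Phi$ from Lemma \ref{l:pot}(iii) for $\nu_t$. There are $O(L)$ stages,
so it suffices to show that in each stage
\[
E:=\sum_s\Bigl(\|a_s-c_s\|^2-\bigl[\Phi(x_s+a_s)-\Phi(x_s)\bigr]\Bigr)
\leq O(L^4)\,t^{1-1/m}.
\]

Let $\Phi^0(x):=R(x+\mathbf{1})$, where $\mathbf{1}=(1,\dots,1)$. By
(\ref{eq:welford}) we have $0\leq\Phi^0-R\leq2m$ and
$\Phi^0(x+a)-\Phi^0(x)=\kappa(x)\|a-p(x)\|^2$. For a suitable $\Lambda=O(L)$,
the function $u:=\Phi^0-\Phi+\Lambda/2$ therefore maps $\mathcal{X}_n$ into
$[0,\Lambda]$. By Lemma \ref{l:pot}(i) and (\ref{eq:proper}), for all
$c\in C$,
\begin{equation}
P_cu(x)-u(x)\leq-\bar\ell(x,c),\quad\text{where}\quad
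\bar\ell(x,c):=(1-\kappa(x))Q(c)-\kappa(x)\|c-p(x)\|^2.  \label{eq:drift}
\end{equation}
Taking $c=p(x)$ gives $Pu\leq u$, so Proposition \ref{p:bias} applies to $u$.

Put $I:=\sum_s\bar\ell(x_s,c_s)$ and
$\Delta u:=\sum_s[u(x_s+a_s)-u(x_s)]$. Since $\bar\ell(x_s,c)$ is the
expectation of $\ell_s(a,c)$ under $a\sim c$,
\[
E=Z(\ell)+I+\Delta u.
\]
We have two bounds on $\Delta u$: telescoping gives $\Delta u\leq k\Lambda$,
and (\ref{eq:drift}) gives $\Delta u\leq Z(u)-I$. Average them with weights
$\varepsilon$ and $1-\varepsilon$, where
\[
\varepsilon:=\min\{1,\ L^3n\,t^{-1/m}\}.
\]
This yields
$E\leq Z(\ell)+\varepsilon I+\varepsilon k\Lambda+(1-\varepsilon)Z(u)$.

In this stage $\kappa\geq1/2$ and $1-\kappa\leq1/n$, and there are at most
$kn$ periods. Hence $I\leq k-\Gamma/2$. Also,
$|\ell_s(a,c)|\leq2\sqrt2\,\|c-p(x_s)\|+2/n$, so that
$\Sigma(\ell)\leq16\Gamma+8k$. Applying (\ref{eq:def}) to $\ell/4$ with
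$\lambda=\varepsilon/16$ gives
$Z(\ell)\leq\varepsilon\Gamma/4+\varepsilon k/8+O(L)/\varepsilon$. Therefore
\begin{equation}
E\leq O(L)\left(\varepsilon k+\frac1\varepsilon\right)
-\frac{\varepsilon\Gamma}{4}+(1-\varepsilon)Z(u).  \label{eq:E}
\end{equation}
We have $\varepsilon k\leq L^3t^{1-1/m}$ and
$1/\varepsilon\leq t^{1/m}\leq t^{1-1/m}$. This settles the case
$\varepsilon=1$.

If $\varepsilon<1$, then $n<t^{1/m}$. Apply Proposition \ref{p:bias} with
$\lambda$ equal to a small enough constant times $\varepsilon/L^4$; this is at
least $1/t$ for large $t$. We get
\[
Z(u)\leq\frac\varepsilon4(k+\Gamma)+O(L^7)\frac{n^{m-1}}{\varepsilon}
=\frac\varepsilon4(k+\Gamma)+O(L^4)\,t^{1/m}n^{m-2}.
\]
The last term is at most $O(L^4)t^{1-1/m}$, and the term in $\Gamma$ is
absorbed by the negative term of (\ref{eq:E}). This proves the theorem.
\hfill$\square$

\remarks\emph{(a)} Theorems \ref{th:VW} and \ref{th:rate} determine the
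minimax calibeating error of every class of histories that is defined by its
profiles. Let $\mathcal{N}$ be a nonempty set of profiles of $t$ periods. The
least bound on $\E[\cB_t^{\bc}-\cR_t^{\bb}]$ that can be guaranteed on
$\mathcal{N}$ is
\begin{equation}
\max_{\nu\in\mathcal{N}}\frac{W(\nu)-\langle\nu,R\rangle}{t}
\label{eq:class}
\end{equation}
up to $O(t^{-1/m}\ln^5t)$, and our procedure attains it, to this accuracy, for
all $\mathcal{N}$ at once. In particular, calibeating is possible on a
sequence of such sets \emph{if and only if} the upper limit of
(\ref{eq:class}) is at most $0$. This replaces the sufficient condition
$N_t/t\to0$ of Foster and Hart (2023).

\emph{(b)} Let $\mathcal{N}$ consist of all profiles with at most $k$ bins,
where $k/(t^{1-1/m}\ln^5t)\to\infty$. Then the worst-case total error of our
procedure is within $o(1)$ per bin of the exact minimax error, although the
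procedure knows neither $k$ nor $t$.

\emph{(c)} The procedure solves a fixed point problem in each period; for
$m=2$ this problem is one-dimensional. We do not know the optimal power of the
logarithm.

\section{Few Bins: Paying Only for the Variance\label{s:few}}

Foster and Hart (2023; Proposition 9 of the full version) improve their
constant by pulling the bin average toward the center of $C$. We obtain a
sharper bound by eventually pushing it slightly \emph{away} from the center.
The weights obey the recursion of Takimoto and Warmuth (2000); see also
Koolen, Malek, and Bartlett (2014). They run it backward from a known horizon
to obtain a minimax strategy, whereas we run it forward.

Given $\beta\geq1$, define positive numbers $\alpha_j$, and numbers $\rho_j$,
by
\[
\alpha_1:=\frac1\beta,\qquad\alpha_j+\alpha_j^2=\alpha_{j-1},\qquad
\alpha_j=\frac{1+\rho_j}{j-1+\beta}.
\]

\begin{lemma}
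\label{l:alpha}We have $0\leq\rho_j\leq1$ and $\sum_j\rho_j^2=O(1/\beta)$,
with an absolute constant. For any vectors $z_j$ with partial sums $S_j$ (and
$S_0=0$),
\begin{equation}
\sum_{j=1}^n\|z_j-\alpha_jS_{j-1}\|^2
=\sum_{j=1}^n(1+\alpha_j)\|z_j\|^2-\alpha_n\|S_n\|^2.  \label{eq:TW}
\end{equation}
\end{lemma}

\begin{proof}
Put $d_j:=1/\alpha_j$ and $y_j:=j-1+\beta$. The recursion gives
$d_j-d_{j-1}=1-1/(1+d_j)\in[1/2,1]$. Hence $y_j/2\leq d_j\leq y_j$, that is,
$0\leq\rho_j\leq1$. Moreover,
\[
\rho_j=\frac1{d_j}\sum_{i=2}^j\frac1{1+d_i}\leq\frac4{y_j}\ln\frac{y_j}{\beta}.
\]
Thus $\rho_j^2=O(\beta^{-1/2}y_j^{-3/2})$, which sums to $O(1/\beta)$.
Finally, the $j$th term on the left of (\ref{eq:TW}) equals
$(1+\alpha_j)\|z_j\|^2-\alpha_j\|S_j\|^2+(\alpha_j+\alpha_j^2)\|S_{j-1}\|^2$,
and the sum telescopes.
\end{proof}

\bigskip

The next result does not need $A$ to be finite.

\begin{theorem}
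\label{th:extreme}Let $C$ be any compact convex set contained in the ball with
center $c^0$ and radius $r$, let $A\subseteq C$, and let $B$ be arbitrary.
Take $\beta=1$. In the $j$th period of a bin, forecast the projection on $C$
of
\[
c^0+(j-1)\alpha_j\bigl(\bar a_{t-1}(b_t)-c^0\bigr).
\]
Then, for all $t\geq1$ and all sequences $\ba_t$ and $\bb_t$, with an absolute
constant in $O(\cdot)$,
\[
\cB_t^{\bc}-\cR_t^{\bb}\leq\frac1t\sum_b
\Bigl(\bigl(r^2-\|\bar a_t(b)-c^0\|^2\bigr)\ln n_t(b)+O(r^2)\Bigr).
\]
\end{theorem}

\begin{proof}
Consider a bin of size $n$. Let $z_j$ be its $j$th action minus $c^0$, and let
$\bar z:=S_n/n$. Projection does not increase the loss, and the bin
contributes $\sum_j\|z_j\|^2-n\|\bar z\|^2$ to $t\cR_t^{\bb}$. By
(\ref{eq:TW}), the excess loss is at most
\[
r^2\sum_{j\leq n}\alpha_j+(n-n^2\alpha_n)\|\bar z\|^2
=(r^2-\|\bar z\|^2)\sum_{j\leq n}\alpha_j
+\|\bar z\|^2\Bigl[\sum_{j\leq n}(1+\alpha_j)-n^2\alpha_n\Bigr].
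\]
By (\ref{eq:TW}) with all $z_j=1$, the square bracket equals
$\sum_{j\leq n}(1-(j-1)\alpha_j)^2=\sum_{j\leq n}(\alpha_j-\rho_j)^2=O(1)$.
Also, $\sum_{j\leq n}\alpha_j=\sum_{j\leq n}(1+\rho_j)/j\leq\ln n+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For the simplex take $c^0=\mathbf{1}/m$ and $r^2=1-1/m$. Every action is at
distance exactly $r$ from $c^0$, and so $r^2-\|\bar a_t(b)-c^0\|^2=v_t(b)$.
Aggregate the procedures of Theorems \ref{th:rate} and \ref{th:extreme} with
equal weights; by (\ref{eq:agg}) this adds at most $3/t$ to each bound. We get
(\ref{eq:main2}) and, by Theorem \ref{th:VW}, the first bound in
(\ref{eq:main1}). Ordering the actions of each bin independently at random and
using Lemma \ref{l:pot}(ii) shows that
$\cV_t^{\bb}\geq\cR_t^{\bb}-N_t(\ln t+1)/t$. Hence (\ref{eq:main2}) implies
the second bound in (\ref{eq:main1}).
\end{proof}

\remarks\emph{(a)} The coefficient of the logarithm in Foster and Hart (2023)
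is $r^2$ for every bin. Ours is smaller unless the bin average is exactly
$c^0$. When all bins have size $n$, inequality (\ref{eq:main2}) takes the
multiplicative form $\cB_t^{\bc}\leq(1+(\ln n)/n)\,\cR_t^{\bb}+O(1/n)$.

\emph{(b)} The plain bin average does not satisfy (\ref{eq:main2}). Take $m=2$
and one bin, and let the actions alternate for $t/\ln t$ periods and then stay
constant. The variance tends to $0$, but by (\ref{eq:welford}) the total error
is at least $(1/2-o(1))\ln t$.

\section{Calibration and Multi-calibeating\label{s:ext}}

Known reductions now carry the result to several forecasters and to calibrated
procedures; compare Chen, Huang, Jordan, and Luo (2026) and Hu, Tian, and Yang
(2026). Let $\mathcal{U}_t^{\bb}$ be the smaller of the right-hand sides of
(\ref{eq:main1}) and (\ref{eq:main2}). A set $D\subset C$ is a
$\delta$\emph{-grid} if every point of $C$ is at distance less than $\delta$
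from it.

\begin{theorem}
Consider $N$ forecasters $\bb^1,\dots,\bb^N$ with arbitrary sets of labels.
The following bounds hold for all $t\geq2$ and all sequences.

\textbf{(i)} There is a deterministic procedure with
$\cB_t^{\bc}\leq\min_i\mathcal{U}_t^{\bb^i}+4(\ln N)/t$.

\textbf{(ii)} For every finite $\delta$-grid $D$ there is a stochastic
procedure with forecasts in $D$ such that
\[
\E[\cB_t^{\bc}]\leq\min_i\mathcal{U}_t^{\bb^i}+\delta^2+\frac{4\ln N+3|D|}{t}
\quad\text{and}\quad
\E[\cK_t^{\bc}]\leq\delta^2+|D|\,\frac{2\ln t+5}{t}.
\]
\end{theorem}

\begin{proof}
(i) Aggregate the $N$ procedures of Theorem \ref{th:main} with equal weights.

(ii) Let $c_s'$ be the forecasts of (i). For each $d\in D$, run an aggregator
on the periods in which we forecast $d$. It combines, with equal weights,
$c_s'$ and the past average action of these periods. Let $g_s(d)$ be what it
would forecast in period $s$. By (\ref{eq:average}) and (\ref{eq:agg}),
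\[
\sum_{s\leq t}\|a_s-g_s(c_s)\|^2\leq
\min\bigl\{t\cB_t^{\bc'},\ t\cR_t^{\bc}+2|D|(\ln t+1)\bigr\}+3|D|.
\]
Theorem 10(S) of Foster and Hart (2023) states that for every
$g:D\to\mathbb{R}^m$ there is a distribution $\eta$ on $D$ such that
$\E_{d\sim\eta}[\|a-d\|^2-\|a-g(d)\|^2]\leq\delta^2$ for all $a\in C$. Draw
$c_s$ from this distribution for $g=g_s$, and take expectations.
\end{proof}

\remarks\emph{(a)} For a given horizon, take $\delta=t^{-1/(m+1)}$ and
$|D|=O(\delta^{-(m-1)})$. The grid then adds $O(t^{-2/(m+1)})$ to the Brier
score, which is $o(t^{-1/m})$. Calibration thus leaves the optimal exponent
intact.

\emph{(b)} If the labels are themselves forecasts in $C$, one more aggregation
ensures that the procedure of Theorem \ref{th:main} also satisfies
$\cB_t^{\bc}\leq\cB_t^{\bb}+3/t$.

\appendix

\section{Appendix}

Here we prove Theorem \ref{th:VW} and the two lower bounds.

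\subsection{Bin Rules Are Almost Optimal\label{a:VW}}

\begin{proof}[Proof of Theorem \ref{th:VW}]
Fix a profile $\nu$ of $t$ periods, with contents $x^1,\dots,x^k$. Put
$L:=\ln t$ and $\tau:=t^{1/m}$, so that $t/\tau=\tau^{m-1}$. We must show that
$V(\nu)\geq W(\nu)-O(L^2t/\tau)$. For a flow $F$ for $\nu$, let
\[
H(F):=\sum_{x:\nu(x)>0}\frac{\nu(x)}{F^-(x)}
\]
be the sum of its stopping probabilities.

\emph{Step 1: There is a flow $F$ for $\nu$ with
$G(F)\geq W(\nu)-O(Lt/\tau)$ and $H(F)\leq O(Lt/\tau)$.}

Let $U_x$ be the flow of a single bin with content $x$ in uniformly random
order. By Lemma \ref{l:pot}(ii), $G(U_x)\geq R(x)-O(L)$ for $|x|\leq t$. Put
$\varepsilon(x):=\min\{1,|x|/\tau\}$, so that
$\langle\nu,\varepsilon\rangle\leq t/\tau$. Let $F'$ be an optimal flow for
$\nu':=(1-\varepsilon)\nu$, and define
\[
F:=F'+\sum_x\varepsilon(x)\nu(x)U_x.
\]
Lemma \ref{l:pot}(iii), applied to $\nu'$, gives
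$W(\nu)\leq W(\nu')+\langle\varepsilon\nu,R\rangle+O(Lt/\tau)$. The bound on
$G(F)$ now follows from Proposition \ref{p:dual} and superadditivity.

To bound $H(F)$, let $U:=\sum_x\nu(x)U_x$. For $x\neq0$,
\[
U^+(x)=\sum_a\frac{x_a+1}{|x|+1}\,U^-(x+a)\geq PU^-(x).
\]
Put $y:=\ln(1+U^-)$. By Jensen's inequality,
\[
y(x)-Py(x)\geq\ln\frac{1+U^-(x)}{1+U^+(x)}\geq\frac{\nu(x)}{1+U^-(x)}.
\]
Let $\eta_j$ be the average of the last expression over the contents of size
$j$. Taking expectations along the urn started at $0$, which is uniform at
each size, gives $\sum_{j\geq1}\eta_j\leq\ln(1+t)$. Since $\varepsilon$ is
nondecreasing in the size, $F^-(x)\geq\varepsilon(x)U^-(x)$. Also,
$U^-(x)\geq1$ when $\nu(x)>0$. At most $t/\tau$ bins are larger than $\tau$,
and so
\[
H(F)\leq\frac t\tau+\sum_{1\leq j\leq\tau}\frac{2\tau}{j}(j+1)^{m-1}\eta_j
\leq O(L\tau^{m-1}).
\]

\emph{Step 2: A random subset of the bins behaves almost like the whole.}

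Order the actions of bin $i$ by a backward walk from $x^i$ to $0$, which moves
from $x$ to $x-a$ with probability $F(x-a,a)/F^-(x)$. Let $F_i$ be the
expected flow of this walk, and for $J\subseteq\{1,\dots,k\}$ let
$F_J:=\sum_{i\in J}F_i$. Backward induction on the size shows that
$\sum_iF_i=F$. Let $J$ contain each bin independently with probability
$q\in(0,1]$. We claim that
\begin{equation}
\E_q[G(F_J)]\geq qG(F)-H(F).  \label{eq:sample}
\end{equation}

Put $f(x):=F(x,\cdot)/F^+(x)$, and define $f_J$ likewise. By
(\ref{eq:proper}),
\[
\sum_{x,a}F_J(x,a)\|a-f(x)\|^2=G(F_J)+\sum_xF_J^+(x)\|f_J(x)-f(x)\|^2.
\]
The left side has expectation $qG(F)$. A vector $z$ whose coordinates sum to
zero satisfies $\|z\|^2\leq\|z\|_1^2/2$. Hence, by Pinsker's inequality, the
last sum is at most $\sum_{x,a}F_J(x,a)\ln(f_J(x)_a/f(x)_a)$. The flows $F_J$
and $F$ have the same backward transition probabilities, so whenever
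$F_J(x,a)>0$,
\[
\frac{f_J(x)_a}{f(x)_a}
=\frac{F_J^-(x+a)}{qF^-(x+a)}\bigg/\frac{F_J^+(x)}{qF^+(x)}.
\]
Write $\Ent(Y):=\E[Y\ln(Y/\E Y)]\geq0$. Taking expectations and dropping the
term $-\Ent(F_J^+(0))$, we obtain
\begin{equation}
qG(F)-\E_q[G(F_J)]\leq\sum_{x\neq0}
\bigl(\Ent(F_J^-(x))-\Ent(F_J^+(x))\bigr).  \label{eq:ent}
\end{equation}
For independent $Y,Y'\geq0$, conditioning on $Y'$ gives
\[
\Ent(Y+Y')=\E[\Ent(Y+Y'\mid Y')]+\Ent(\E Y+Y')
\leq\Ent(Y)+\frac{\Var[Y']}{\E[Y+Y']}.
\]
For the first term we used that $y\mapsto\Ent(Y+y)$ has derivative
$\E\ln(Y+y)-\ln(\E Y+y)\leq0$, and for the second that $\ln z\leq z-1$. Now
$F_J^-(x)=F_J^+(x)+Y'$, where $Y'$ is the number of bins in $J$ with content
$x$. Its variance is at most $q\nu(x)$, and it is independent of $F_J^+(x)$,
which depends only on larger bins. So the $x$-term of (\ref{eq:ent}) is at
most $\nu(x)/F^-(x)$, and it vanishes if $\nu(x)=0$. This proves
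(\ref{eq:sample}).

\emph{Step 3: The adversary.}

Present the bins one after another, in uniformly random order, under a fixed
sequence of distinct labels. Order the actions inside the bins by independent
backward walks. The profile is always $\nu$. At the start of each bin, tell the
procedure the set $J$ of bins not yet completed; this can only help it. The
current bin is uniform in $J$. By the Markov property of the backward walk,
given the actions of this bin so far, their content $x$, and the fact that the
bin continues, the next action has distribution $f_J(x)$. The conditional
expected loss on the bin is therefore at least $G(F_J)/|J|$. Since
$\int_0^1\binom kjq^{j-1}(1-q)^{k-j}\,dq=1/j$,
\[
V(\nu)\geq\sum_{j=1}^k\frac1j\,\E\bigl[G(F_J)\bigm||J|=j\bigr]
=\int_0^1\E_q[G(F_J)]\,\frac{dq}{q}.
\]
Restrict the integral to $q\geq1/t$, and use (\ref{eq:sample}) and
$G(F)\leq t$. This gives $V(\nu)\geq G(F)-1-H(F)L$, and Step 1 completes the
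proof.
\end{proof}

\subsection{The Exponent Is Optimal\label{a:rate}}

\begin{proposition}
\label{p:lower-rate}There are $\gamma>0$ and $t_0$, depending only on $m$,
with the following property. For all $t\geq t_0$, all $1\leq k\leq|B|$, and
every $\bb$-based procedure, there are sequences $\ba_t$ and $\bb_t$ with
$N_t\leq k$ and
\[
\E[\cB_t^{\bc}]-\cV_t^{\bb}\ \geq\ \E[\cB_t^{\bc}]-\cW_t^{\bb}\ \geq\
\gamma\min\{t^{-1/m},\ k/t\}.
\]
\end{proposition}

\begin{proof}
We will choose a large $\beta\geq m$ and then a small $\varepsilon>0$, both
depending only on $m$. By decreasing $k$ we may assume that
$k\leq\varepsilon t^{1-1/m}$. Put $n:=\lceil t/k\rceil$; then
$n\geq1/\varepsilon$ and $k/n^{m-1}\leq\varepsilon^m$. Use
$k':=\lfloor t/n\rfloor\geq k/4$ \emph{full} bins of size $n$, and at most one
shorter bin for the remaining periods. Independently for each bin, draw
$\theta$ from the Dirichlet distribution with parameter $\beta c^0$, where
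$c^0=\mathbf{1}/m$, and let the actions be i.i.d.\ with distribution $\theta$.

Let $S_j$ be the sum of $a-c^0$ over the first $j$ actions $a$ of a bin. The
$j$th action has conditional distribution $c^0+S_{j-1}/(j-1+\beta)$. This is
within distance $\rho_j$ of the point $f_j:=c^0+\alpha_jS_{j-1}$, where
$\alpha_j$ and $\rho_j$ are as in Lemma \ref{l:alpha}. All actions are at the
same distance from $c^0$, so by (\ref{eq:TW}) the loss of the points $f_j$ on
a bin is a function $\Psi$ of its content alone. Take $\beta$ so large that
$\sum_j\rho_j^2\leq1/200$. By (\ref{eq:proper}), every procedure satisfies
\begin{equation}
\E[t\cB_t^{\bc}]\geq\E\langle\nu_t,\Psi\rangle-\frac{k'+1}{200}.
\label{eq:bayes}
\end{equation}

Given $\nu_t$, consider the following bin rule. It forecasts the projection of
$f_j$ on $C$, with one exception: if the current content $x$ has size $n-1$
and there is exactly one $a$ with $\nu_t(x+a)>0$, it forecasts $a$. On every
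ordering of every content in the profile, the exception incurs no loss, and so
the loss of the rule is at most $\Psi$.

Call a full bin with content $x$ \emph{good} if $\|S_n\|\leq n/8$ and no bin
has content $x-a+a'$ with $a\neq a'$. In every ordering of a good bin the
exception applies at the last step. For $n\geq8$ we also have
$\|f_n-c^0\|\leq(2/n)(n/8+1)\leq1/2$, whereas $\|a-c^0\|\geq1/\sqrt2$. The
exception thus saves at least $(1/\sqrt2-1/2)^2>1/25$.

We have $\E\|S_n/n\|^2\leq1/\beta+1/n$. The Dirichlet density is bounded, and
a uniform $\theta$ gives a uniform content. Hence each content of size $n$ has
probability at most $M_\beta n^{-(m-1)}$, where $M_\beta$ depends only on
$\beta$ and $m$. A full bin therefore fails to be good with probability at
most $64(1/\beta+\varepsilon)+m^2M_\beta\varepsilon^m$. This is at most $1/2$
for suitable $\beta$ and $\varepsilon$. Thus
$\E[W(\nu_t)]\leq\E\langle\nu_t,\Psi\rangle-k'/50$. With (\ref{eq:bayes}) we
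get $\E[t\cB_t^{\bc}-W(\nu_t)]\geq k'/100$, and so the same holds for some
realization of the actions.
\end{proof}

\subsection{The Coefficients Are Optimal\label{a:var}}

A bin with average $\theta$ has variance $Q(\theta)$. The following argument
localizes the beta-binomial lower bound of Foster and Hart (2023).

\begin{proposition}
\label{p:lower-var}Let $B$ be finite and let $\bb$ cycle through it. For each
$b\in B$ fix $\theta_b\in C$ with positive coordinates, and let
$\varepsilon>0$. For every procedure and all large $t$ there is $\ba_t$ with
$\|\bar a_t(b)-\theta_b\|\leq\varepsilon$ for all $b$ and
\[
\E[\cB_t^{\bc}-\cR_t^{\bb}]\geq
\Bigl(\sum_bQ(\theta_b)-\varepsilon\Bigr)\frac{\ln t}{t}.
\]
\end{proposition}

\begin{proof}
We may assume that $\varepsilon<\sum_bQ(\theta_b)$. Aggregate the procedure
with the bin average, with equal weights, and let $Y(\ba_t)$ be the expected
value of $t(\cB_t^{\bc}-\cR_t^{\bb})$ for the aggregate. It exceeds that of
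the original procedure by at most $3$, and $Y\leq2|B|(\ln t+1)+3$.

Independently for each $b$, draw $\theta$ from the Dirichlet distribution with
parameter $\beta\theta_b$, and let the actions of the bin be i.i.d.\ with
distribution $\theta$. Put
$q_b:=\E[Q(\theta)]=Q(\theta_b)\beta/(\beta+1)$. The same formula, applied to
the posterior after $j$ actions, shows that the posterior mean $\hat\theta_j$
satisfies $\E[Q(\hat\theta_j)]=q_b(1+1/(j+\beta))$. After $n$ actions the
expectation of $R$ is $(n-1)q_b$. By (\ref{eq:proper}), for fixed $\beta$ and
as $t\to\infty$,
\[
\E[Y]\geq\sum_bq_b\sum_{0\leq j<n_t(b)}\frac1{j+\beta}
=\Bigl(\sum_bq_b-o(1)\Bigr)\ln t.
\]
Let $\Omega$ be the event that $\|\bar a_t(b)-\theta_b\|\leq\varepsilon$ for
all $b$. By Chebyshev's inequality, its complement has probability at most
$|B|\varepsilon^{-2}(1/\beta+o(1))$. Using the upper bound on $Y$, and taking
first $\beta$ and then $t$ large, we get
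$\E[Y\mathbf{1}_\Omega]\geq(\sum_bQ(\theta_b)-\varepsilon/2)\ln t>0$. Some
sequence in $\Omega$ has $Y$ at least this large, which proves the claim.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}

\item Cesa-Bianchi, N. and G. Lugosi (2006), \emph{Prediction, Learning, and
Games}, Cambridge University Press.

\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' \texttt{arXiv:2603.22167}.

\item Chernov, A., Y. Kalnishkan, F. Zhdanov, and V. Vovk (2010),
``Supermartingales in Prediction with Expert Advice,'' \emph{Theoretical
Computer Science} 411, 2647--2669.

\item Fichtl, M., C. Guzm\'an, and N. A. Mehta (2026), ``Calibeating for
General Proper Losses: A Bregman Divergence Approach,''
\texttt{arXiv:2605.17269}.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters
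at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474. Full
version: \texttt{arXiv:2209.04892}.

\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,''
\texttt{arXiv:2605.26703}.

\item Good, I. J. (1953), ``The Population Frequencies of Species and the
Estimation of Population Parameters,'' \emph{Biometrika} 40, 237--264.

\item Greenshtein, E. and Y. Ritov (2009), ``Asymptotic Efficiency of Simple
Decisions for the Compound Decision Problem,'' in \emph{Optimality: The Third
Erich L. Lehmann Symposium}, 266--275.

\item Hannan, J. F. and H. Robbins (1955), ``Asymptotic Solutions of the
Compound Decision Problem for Two Completely Specified Distributions,''
\emph{Annals of Mathematical Statistics} 26, 37--51.

\item Hu, L., K. Tian, and C. Yang (2026), ``Optimal Recalibration of an
Online Predictor,'' \texttt{arXiv:2607.19689}.

\item Kivinen, J. and M. K. Warmuth (1999), ``Averaging Expert Predictions,''
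in \emph{EuroCOLT '99}, 153--167.

\item Koolen, W. M., A. Malek, and P. L. Bartlett (2014), ``Efficient Minimax
Strategies for Square Loss Games,'' in \emph{Advances in Neural Information
Processing Systems} 27.

\item Lee, D., G. Noarov, M. Pai, and A. Roth (2022), ``Online Minimax
Multiobjective Optimization: Multicalibeating and Other Applications,'' in
\emph{Advances in Neural Information Processing Systems} 35, 29051--29063.

\item Orlitsky, A. and A. T. Suresh (2015), ``Competitive Distribution
Estimation: Why Is Good--Turing Good,'' in \emph{Advances in Neural
Information Processing Systems} 28.

\item Robbins, H. (1951), ``Asymptotically Subminimax Solutions of Compound
Statistical Decision Problems,'' in \emph{Proceedings of the Second Berkeley
Symposium on Mathematical Statistics and Probability}.

\item Robbins, H. (1956), ``An Empirical Bayes Approach to Statistics,'' in
\emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics
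and Probability}, Vol. 1.

\item Takimoto, E. and M. K. Warmuth (2000), ``The Minimax Strategy for
Gaussian Density Estimation,'' in \emph{Proceedings of the 13th Conference on
Computational Learning Theory}, 100--106.

\item Valiant, G. and P. Valiant (2016), ``Instance Optimal Learning of
Discrete Distributions,'' in \emph{Proceedings of the 48th ACM Symposium on
Theory of Computing}, 142--155.

\item Vovk, V., A. Takemura, and G. Shafer (2005), ``Defensive Forecasting,''
in \emph{Proceedings of the Tenth International Workshop on Artificial
Intelligence and Statistics}, 365--372.

\item Welford, B. P. (1962), ``Note on a Method for Calculating Corrected Sums
of Squares and Products,'' \emph{Technometrics} 4, 419--420.

\end{list}

\end{document}
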